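# PREFIX-DEPENDENT TOKEN MASKS CAN REVERSE LEARNING IN LLM REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust region methods for language models mask token gradients and justify the mask by bounding the error of a surrogate objective. CPPO adds position weights and a budget on preceding divergence to this mask. We ask which such additions allow a guarantee for the update itself, using exact gradient steps of small size and shared parameters. Consider hard or soft masks that read the current and preceding Binary TV scores and satisfy mild continuity and monotonicity conditions. In the small step limit, such a mask keeps the surrogate gain nonnegative on all log-linear instances if and only if it ignores the preceding scores. Otherwise, there is a log-linear instance with zero surrogate error on which the reward falls from nearly one to nearly zero and stays there. At CPPO's reported thresholds, this happens while every iterate satisfies its constraints up to an arbitrarily small tolerance. A three-parameter example also gives a loss of first order in the threshold. We restore the surrogate guarantee for the same constraint set with a mask that reads later tokens.

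## 1 INTRODUCTION

Reinforcement learning for large language models (LLMs) reuses each batch of responses for several gradient steps. The usual justification has two parts (Schulman et al., 2015). The steps increase a surrogate objective, and the surrogate is close to the true change in reward when the policy moves little. Recent analyses sharpen the second part for long responses (Li et al., 2025; Qi et al., 2026; Yoon et al., 2026).

CPPO (Anonymous, 2026) obtains a smaller error bound by limiting the weighted divergence of every prefix. Its algorithm masks a token when the prefix ending there exceeds its budget. The bound concerns policies that satisfy the constraints, and it is not claimed to cover the masked update. The natural improvement would be a theorem that the update loses no more reward than the error bound allows.

We show that this improvement is impossible, and that the obstacle lies in the first part of the justification. Under a prefix budget, an early token switches the gradient of a later token on and off, while the later token never affects the earlier mask. The update is therefore not the gradient of any function. It does net work around a closed loop of policies, and shared parameters can spend this work on lowering the reward. The surrogate is exact in all our counterexamples, so no sharper error bound can exclude them. Our main contributions, all for exact gradient steps of small size, are:

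- We prove that every prefix-dependent causal mask, as defined in Section 3.1, follows any prescribed decreasing reward curve on some log-linear instance. Among regular causal masks, only those that ignore the prefix keep the surrogate gain nonnegative (Section 4.2).
- We give an instance with three parameters and bounded features on which a CPPO round of suitable length loses reward of order $\delta$. At a fixed horizon, the error bound is of order $\delta^2$ (Section 4.3).
- We construct a mask for CPPO's constraint set that has the surrogate guarantee. It charges a violated budget to the tokens that spent it (Sections 3.3 and 4.1).

## 2 PRELIMINARIES

An instance has finitely many prompts $x$, responses of length $T\ge2$, a reward $R(x,y)\in\{0,1\}$, a policy class $\pi_\theta$, and an initial parameter. It is *log-linear* if all logits are affine in $\theta$. Their gradients are the features. Write $s_t=(x,y_{<t})$ and $J(\pi)=\mathbb E_\pi R$.

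**Surrogate.** For a rollout policy $\mu$, let $\mu_t=\mu(y_t\mid s_t)$ and $\rho_t=\pi(y_t\mid s_t)/\mu_t$. The surrogate gain and its error are

$$L'_\mu(\pi)=\mathbb E_\mu\Big[R\sum_t(\rho_t-1)\Big],\qquad \Delta=L'_\mu(\pi)-\big(J(\pi)-J(\mu)\big).$$

**Masked updates.** Let $A=R-\mathbb E_\mu[R\mid x]$. A *round* sets $\mu$ to the current policy and takes $K$ steps

$$\theta\leftarrow\theta+\alpha F(\theta),\qquad F(\theta)=\mathbb E_\mu\Big[\sum_t M_tA\,\nabla_\theta\rho_t\Big],\qquad M_t\in[0,1]. \tag{1}$$

The CPPO experiments center rewards within groups. For binary rewards, this preserves the sign of each nonzero advantage and multiplies its conditional mean by a positive constant. We absorb that constant and the normalization $1/T$ into $\alpha$.

**Scores and constraints.** We use the Binary TV score $D_t=|\pi(y_t\mid s_t)-\mu_t|$. Our counterexamples have a two-token vocabulary, where Binary, Top-K and exact TV coincide. CPPO uses weights $w_t=1-(1-w_{\min})(t-1)/(T-1)$ with $0<w_{\min}\le1$, and the constraints

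$$w_tD_t\le\delta,\qquad \sum_{j\le t}w_jD_j\le B_t:=\delta+\delta_b\sum_{j<t}w_j. \tag{2}$$

Let $\mathcal C$ be the set of nonnegative vectors that satisfy (2) for all $t$. A term is *outward* if $A(\rho_t-1)>0$. The hard CPPO mask removes an outward term at position $t$ when (2) fails at $t$. The soft variant divides that term by the larger of the two ratios of left side to right side. We assume $0<\delta_b<\delta<w_{\min}$, as in the reported configurations.

## 3 CAUSAL MASKS AND PENALTY MASKS

### 3.1 Local and prefix-dependent gates

A *causal mask* sets $M_t=m_t(D_1,\dots,D_t)$ on outward terms and $M_t=1$ on all others. Each gate $m_t:[0,1]^t\to[0,1]$ equals one near the origin and is non-increasing in its last argument.

- The mask is **local** if each $m_t$ depends only on $D_t$. Uniform and position-weighted thresholds are local.
- The mask is **prefix-dependent** if there are $j<t$, points $d^+,d^-\in(0,1)^t$ that differ only in coordinate $j$, and numbers $m^+>m^-$ such that $m_t\ge m^+$ near $d^+$ and $m_t\le m^-$ near $d^-$.

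Call a causal mask *regular* if each gate is continuous or has the form $\mathbf 1[D_t\le h_t(D_{<t})]$, with $h_t$ continuous and valued in $[0,1]$. A regular mask that is not local is prefix-dependent. Indeed, by continuity the dependence appears at interior points, and we can change one coordinate at a time. For a hard gate, we choose the last coordinate strictly between the two thresholds.

Both CPPO variants are prefix-dependent. Choose $d_1\in(\delta_b,\delta)$, set $d_2=(\delta+\delta_b-d_1)/w_2$, and take

$$d^\pm=(d_1\mp\eta,\ d_2) \tag{3}$$

for any small $\eta>0$.

### 3.2 Work around a loop

A *product prompt* has independent tokens in $\{0,1\}$ and reward $R=y_j$ for one position $j$. Let $p_t$ and $q_t$ be the probabilities of $y_t=1$ under $\pi$ and $\mu$.

**Lemma 1** (Update on a product prompt)**.** *A product prompt has $\Delta=0$. Under a causal mask, its contribution to $F$ is its probability times $\sum_tf_t\nabla p_t$, where*

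$$f_j=\begin{cases}1,&p_j\le q_j,\\ m_j,&p_j>q_j,\end{cases}\qquad f_t=2q_j(1-q_j)(1-m_t)\operatorname{sgn}(q_t-p_t)\quad(t\ne j).$$

A token that does not affect the reward is thus pulled back toward $\mu$ when its gate closes. Suppose we displace token $t$ while its gate is open, close the gate by moving token $j$, return token $t$, and reopen the gate. The policy ends where it began, but the integral of $\sum_tf_t\,dp_t$ is positive. Our main construction repeats this loop.

### 3.3 A penalty mask for the CPPO constraints

Let $o_t=\operatorname{sgn}(A)(\pi(y_t\mid s_t)-\mu_t)$ be the signed outward shift. We call $M$ a **penalty mask** if, for each rollout policy and response, there is a convex $\Gamma:\mathbb R^T\to[0,\infty)$ with $\Gamma(0)=0$ and

$$\big((1-M_t)/\mu_t\big)_{t\le T}\in\partial\Gamma(o). \tag{4}$$

For the CPPO constraints, we penalize the surrogate gain that does not fit within the budget:

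$$\Gamma(o)=\min_{d\in\mathcal C}\sum_t\frac{(o_t-d_t)_+}{\mu_t}. \tag{5}$$

This is one linear program per response. Let $\lambda_1,\dots,\lambda_T\ge0$ be optimal multipliers of its prefix constraints, with $\lambda=0$ whenever that is optimal. Retain all terms that are not outward, and give outward terms the weight

$$M_t=\mathbf 1[w_tD_t\le\delta]\,\Big(1-\mu_tw_t\sum_{i\ge t}\lambda_i\Big)_+ . \tag{6}$$

**Proposition 2** (Penalty masks)**.** *Every local mask is a penalty mask. So is (6), which retains all terms and has $\Gamma(o)=0$ whenever $D\in\mathcal C$.*

CPPO tests token $t$ against the prefix that ends at $t$. Equation (6) charges it for every prefix that contains it.

## 4 THEORETICAL ANALYSIS

We first give the guarantee for penalty masks and then show how it fails under prefix dependence. Proofs are in Appendix A.

### 4.1 Surrogate guarantee for penalty masks

**Theorem 3** (Surrogate guarantee)**.** *Consider a log-linear instance with any finite vocabulary and feature norms at most $\varphi$. If $2T\varphi^2\alpha\sqrt K\le1$, a round with a penalty mask outputs a policy $\pi$ with*

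$$L'_\mu(\pi)\ge-T^2\varphi^2\alpha\sqrt K. \tag{7}$$

*The same bound holds for $L'_\mu(\pi)-L'_\mu(\pi')$, where $\pi'$ is any iterate of the round at which the penalty vanishes on all responses.*

For a fixed duration $\tau=K\alpha$, the right side tends to zero with $\alpha$. Any bound on $|\Delta|$ at the output then bounds the loss in reward.

### 4.2 Collapse under prefix dependence

**Theorem 4** (Arbitrary decreasing reward curves)**.** *Fix a prefix-dependent causal mask, numbers $1>r_0\ge r_1\ge\dots\ge r_Q>0$ with $Q\ge1$, and $\varepsilon>0$. There are a log-linear instance with a two-token vocabulary and constants $\alpha_0,\tau_0>0$ such that the following hold whenever $\alpha\le\alpha_0$ and $K\alpha\ge\tau_0$.*

1. *The surrogate is exact: $\Delta=0$ for all pairs of policies in the class.*
2. *The policy $\pi_k$ after $k$ rounds satisfies $|J(\pi_k)-r_{\min\{k,Q\}}|\le\varepsilon$ for every $k\ge0$.*
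3. *If the mask is hard or soft CPPO and all $r_{k-1}-r_k\le\delta$, then every iterate of every round satisfies (2) on every response, up to an additive $\varepsilon$.*

*The same conclusions hold for an instance with one parameter and piecewise linear logits, using right derivatives.*

With $\delta=0.15$, CPPO can therefore fall from about $0.99$ to about $0.01$ in seven rounds and never recover. Longer rounds and smaller steps do not help. On the same log-linear instance, with $K=\lceil\tau_0/\alpha\rceil$, every penalty mask loses only $o(1)$ over these rounds as $\alpha\to0$.

Call a mask *sound* if, on every log-linear instance and for every $\tau>0$, a round of $\lceil\tau/\alpha\rceil$ steps has $\liminf_{\alpha\to0}L'_\mu(\pi)\ge0$. Theorem 3, together with Theorem 4 at $Q=1$, gives a classification.

**Corollary 5** (Sound causal masks)**.** *A regular causal mask is sound if and only if it is local.*

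Position weights are thus compatible with soundness. No regular redesign of the prefix budget is, whether it uses discounting, a sliding window or soft attenuation.

### 4.3 A first-order loss with three parameters

The log-linear instance of Theorem 4 has many parameters and large features. Neither is needed to lower the reward.

**Theorem 6** (First-order loss)**.** *Fix $T\ge2$, $w_{\min}$, and $\varrho=\delta_b/\delta\in(0,1/3]$. There is a log-linear instance, independent of $\delta$, with three prompts, three parameters, feature norms at most $6/w_{\min}$, and $\Delta=0$, that has the following property. As $\delta\to0$, $\alpha/\delta\to0$ and $K\alpha/\delta\to77850$, one round of hard CPPO gives*

$$J(\pi)-J(\mu)=-(1+o(1))\,\frac{\delta}{2400},$$

*and every iterate satisfies (2) up to $o(\delta)$.*

In this limit, the error bound of Anonymous (2026, Equation (15)) is $O(\delta^2)$. By (7), penalty masks lose at most $o(\delta)$ on the same instance.

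### 4.4 Scope of the results

The counterexamples also cover CPPO's calibrated budget when $T\ge30$. At most two scores per response are nonzero, so their 90th percentile is zero and the rate equals its minimum.

These are worst-case results for many small exact steps. They do not contradict the reported gains from a few AdamW steps on Qwen3 models. The log-linear instance of Theorem 4 uses rare tokens and does not cover the implementation's ratio cap of 20. The one-parameter instance and Theorem 6 do not use these tokens.

Theorem 3 concerns Binary TV and does not cover Top-K scores on larger vocabularies. Like CPPO, mask (6) does not enforce the constraints. We have not evaluated it empirically.

## 5 RELATED WORK

**Surrogate bounds and token masks.** Li et al. (2025), Qi et al. (2026), Yoon et al. (2026) and Anonymous (2026) bound surrogate error under divergence constraints. Li et al. also note that masking does not make those constraints hold. Hu et al. (2026) identify a drift in masked gradients, and Zhou et al. (2026) revise the test for outward updates. Our examples show that a mask can destroy the reward even when the surrogate is exact and the constraints hold to any chosen accuracy.

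PPO's mask is the gradient of a pessimistic clipped objective (Schulman et al., 2017). Yao et al. (2026) give the corresponding objective for DPPO with Binary TV. The local case of Proposition 2 follows their observation, and (5) extends it to coupled constraints.

**Updates that are not gradients.** The closest earlier result is that of Nota & Thomas (2020). They show that dropping a discount factor yields a policy update that is not a gradient and can converge to the worst policy. Tsitsiklis & Van Roy (1997) make temporal-difference learning diverge along a curve with one parameter, and our one-parameter instance uses the same device. Shen et al. (2026) give a symmetry criterion for stop-gradient updates to be gradients. Corollary 5 classifies a whole family of masks, each of which agrees with the surrogate gradient near the rollout policy.

**Proof techniques.** Theorem 3 uses the Moreau envelope argument of Davis & Drusvyatskiy (2019). Releasing coordinates one at a time resembles the constructions of Du et al. (2017) and Carmon et al. (2020). The limit in Theorem 6 is an oblique reflection, as in Harrison & Reiman (1981).

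## 6 CONCLUSION

CPPO's two components have different worst-case behavior under small exact gradient steps. Position-weighted Binary TV thresholds preserve a nonnegative surrogate gain. Any regular causal dependence on preceding divergence allows the reward to collapse, even with an exact surrogate. The prefix constraints remain compatible with the guarantee when each token is charged for the later budgets that it consumes.

## A PROOFS

Appendices A.1–A.3 prove the basic identities and the surrogate guarantee. Appendix A.4 builds a path of policies along which the update points forward while the reward falls. Appendix A.5 makes gradient steps follow that path. Appendix A.6 analyzes the three-parameter example.

For product prompts, "logit" means $\sigma^{-1}(p_t)$, where $\sigma$ is the logistic function. Tokens that are not mentioned have constant probability $1/2$.

### A.1 Update on a product prompt

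*Proof of Lemma 1.* By independence, $\mathbb E_\mu[R(\rho_t-1)]$ is zero for $t\ne j$. It equals $p_j-q_j$ for $t=j$. Hence $\Delta=0$.

The scores $D_t=|p_t-q_t|$ do not depend on the response, so neither do the gates. Token $t$ contributes $f_t\nabla p_t$ with

$$f_t=\mathbb E_\mu[M_tA\mid y_t=1]-\mathbb E_\mu[M_tA\mid y_t=0].$$

For $t=j$, the two advantages are $1-q_j$ and $-q_j$. Both terms are outward if $p_j>q_j$, and neither is otherwise. This gives $f_j$.

For $t\ne j$, the advantage is independent of $y_t$, and its positive and negative parts both have mean $c=q_j(1-q_j)$. If $p_t>q_t$, the two conditional expectations are $c(m_t-1)$ and $c(1-m_t)$. They are exchanged if $p_t<q_t$, and both vanish if $p_t=q_t$. □

### A.2 Penalty masks

*Proof of Proposition 2.* A term is outward exactly when $o_t>0$, and then $D_t=o_t$. For a local mask, take

$$\Gamma(o)=\sum_t\frac1{\mu_t}\int_0^{(o_t)_+}\big(1-m_t(u)\big)\,du.$$

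The integrands are nonnegative and non-decreasing, so $\Gamma$ is convex and satisfies (4).

The function (5) is nonnegative, and it is convex as a partial minimum of a jointly convex function. Dualize the prefix constraints and minimize over $0\le d_t\le\delta/w_t$. With $c_t=\min\{1/\mu_t,\ w_t\sum_{i\ge t}\lambda_i\}$, linear programming duality gives $\Gamma=\max_{\lambda\ge0}\Gamma_\lambda$, where

$$\Gamma_\lambda(o)=\sum_t\Big[c_t(o_t)_++\big(\mu_t^{-1}-c_t\big)(o_t-\delta/w_t)_+\Big]-\sum_i\lambda_iB_i.$$

Under (6), the value $(1-M_t)/\mu_t$ is $0$ for $o_t\le0$, is $c_t$ for $0<o_t\le\delta/w_t$, and is $1/\mu_t$ otherwise. These values form a subgradient of $\Gamma_\lambda$, and hence of $\Gamma$ when $\lambda$ is optimal.

If $D\in\mathcal C$, choosing $d=D$ gives $\Gamma(o)=0=\Gamma_0(o)$. Thus $\lambda=0$ is optimal and all terms are retained. □

### A.3 Surrogate guarantee

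*Proof of Theorem 3. Step 1: identify the objective.* Since $\mathbb E_\mu[\rho_t-1\mid s_t]=0$, we may replace $R$ by $A$ in $L'_\mu$. Define

$$\Phi(\theta)=\mathbb E_\mu\Big[|A|\Big(\sum_t\frac{o_t}{\mu_t}-\Gamma(o)\Big)\Big]\le L'_\mu(\pi_\theta).$$

Equality holds where the penalty vanishes, including at $\pi_\theta=\mu$. By (4), for all $u$,

$$\Phi(u)-\Phi(\theta)\le\mathbb E_\mu\sum_tM_t(\theta)A\big(\rho_t(u)-\rho_t(\theta)\big).$$

For a log-linear policy, $\sum_a\|\nabla\pi(a\mid s)\|\le\varphi$ and $\sum_a\|\nabla^2\pi(a\mid s)\|\le2\varphi^2$. Put $G=T\varphi$ and $H=2T\varphi^2$. Since $|M_tA|\le1$, we have $\|F\|\le G$, the function $\Phi$ is $G$-Lipschitz, and

$$\Phi(u)-\Phi(\theta)\le\langle F(\theta),u-\theta\rangle+\tfrac H2\|u-\theta\|^2. \tag{8}$$

*Step 2: track its envelope.* Let $s=\alpha\sqrt K\le1/H$ and

$$\Psi(\theta)=\max_u\Big\{\Phi(u)-\frac{\|u-\theta\|^2}{2s}\Big\}.$$

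Then $\Phi\le\Psi\le\Phi+sG^2/2$. A maximizer $u$ satisfies $\Phi(u)-\Phi(\theta)\ge\|u-\theta\|^2/(2s)$, so (8) gives $\langle F(\theta),u-\theta\rangle\ge0$. Using the same $u$ at the next iterate,

$$\Psi(\theta+\alpha F(\theta))\ge\Psi(\theta)-\frac{\alpha^2G^2}{2s}.$$

Between any iterate and the last, $\Phi$ therefore falls by at most $K\alpha^2G^2/(2s)+sG^2/2=G^2s$. Both claims follow from Step 1. □

### A.4 A forward path with decreasing reward

We use three product prompts. The *target prompt* has probability $1-2\beta$ and reward $y_1$. Two *loop prompts* have probability $\beta$ each and reward $y_j$, where $j<t$ are the positions in the definition of prefix dependence.

Let $v$ collect their logits. Let $\mathcal F(v,v')$ be the update when these logits are themselves the parameters and $v'$ gives the rollout policy. For vertices $v_0,\dots,v_n$, edge $i$ is the segment $[v_{i-1},v_i]$. Its *force* is

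$$g_i(v,v')=\langle\mathcal F(v,v'),v_i-v_{i-1}\rangle.$$

Forces are bounded uniformly in $v,v'$, because all $|f_t|\le1$.

**Lemma 7** (Forward path)**.** *In the setting of Theorem 4, for all small $\beta$ there are vertices $v_0,\dots,v_n$, indices $0=n_0<\dots<n_Q=n$, and $\gamma,\zeta>0$ with the following properties.*

1. *The target's success probability at $v_{n_k}$ is $r_k+O(\beta)$.*
2. *Let $1\le k\le Q$, let $v'$ be within $\zeta$ of $v_{n_{k-1}}$, and let $v$ be within $\zeta$ of edge $i$. Then $g_i\ge\gamma$ if $n_{k-1}\le i\le n_k$, and $g_i\le-\gamma$ if $i=n_k+1$.*
3. *In the case of Theorem 4(3), edges $n_{k-1}+1,\dots,n_k$ satisfy (2) relative to $v_{n_{k-1}}$, up to $\varepsilon/2$.*

*Proof. Step 1: construct the loop.* Give the first $t$ tokens of each loop prompt resting probabilities $\bar p_i\in(\max\{d_i^+,d_i^-\},1)$. Describe the prompt's position by the displacement $d=\bar p-p$. Let $\mathbf e_t$ be the $t$-th unit vector. The loop is

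$$d^-\ \to\ d^+\ \to\ d^++h\mathbf e_t\ \to\ d^-+h\mathbf e_t\ \to\ d^-.$$

Choose $0<h<\min\{d_t^-,\ \bar p_t-d_t^-\}$ small enough that the two gate bounds hold on neighborhoods of the second and fourth sides. Also require that all gates equal one when all scores are at most $2h$.

Suppose the rollout policy has this prompt at rest, and put $\kappa=2\bar p_j(1-\bar p_j)$. On each side only one probability $p$ moves. By Lemma 1, its coefficient satisfies $f\,dp\ge c\,dp$, where on the four sides in order

$$c=1,\qquad \kappa(1-m^+),\qquad 1,\qquad \kappa(1-m^-).$$

Here we use that $p_t$ decreases on the second side and increases on the fourth. The integral of $c\,dp$ around the loop is $\kappa(m^+-m^-)h>0$.

Split each side into edges of equal logit length, each parameterized linearly in the logit by $z\in[0,1]$. For a loop edge $e$, let $a_e=\min_z c\,dp/dz$. Then $\sum_ea_e$ is a lower Riemann sum of the integral, so it is positive for a fine subdivision. Fix such a subdivision.

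*Step 2: define the remaining edges.* The *stop edge* moves a loop prompt from $d^-$ to $d^-+h\mathbf e_t$. If the rollout is at rest, then $f\,dp/dz\le-\kappa(1-m^-)|dp/dz|$ on this edge. If the rollout is at $d^-$, the gates equal one and $f=0$. Choose $\nu>0$ such that the first bound is at most $-2\nu$ throughout the edge and

$$\Omega:=\sum_e(a_e-\nu)>0.$$

A *transfer edge* moves a loop prompt between rest and either end of the stop edge. Under any rollout, $|\sum_if_i\,dp_i/dz|\le C$ on these edges for a constant $C$. An *idle edge* moves neither loop prompt.

Start the target's success probability at $r_0$. Change it across each edge by the following amount, interpolating linearly in its logit.

| Edge | Change in target probability |
|---|---|
| loop edge $e$ | $\beta(\nu-a_e)$ |
| transfer | $\beta(C+\nu)$ |
| stop or idle | $\beta\nu$ |

A full loop lowers the target probability by $\beta\Omega$.

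*Step 3: assemble the rounds.* Both loop prompts start at rest, and they are active in alternate rounds. Edges $n_{k-1}+1,\dots,n_k$ are, in order:

1. If $k>1$, the stop edge of the previously active prompt, followed by its transfer to rest.
2. The transfer of the active prompt from rest to $d^-$.
3. The loop, repeated $\lfloor(r_{k-1}-r_k)/(\beta\Omega)\rfloor$ times.
4. An idle edge if $k<Q$, or the transfer to rest if $k=Q$.

Property 1 follows. The active prompt is at rest at $v_{n_{k-1}}$. For $k<Q$, edge $n_k+1$ is its stop edge.

*Step 4: check the forces.* Take $v'=v_{n_{k-1}}$. On edges $n_{k-1},\dots,n_k+1$, the target probability exceeds its rollout value by at most $O(\beta)$. Its coefficient in Lemma 1 is therefore one. This probability stays in a fixed compact subset of $(0,1)$, so the target contributes the tabulated change plus $O(\beta^2)$ to each force.

Adding the loop prompt's contribution gives a force of at least $\beta\nu-O(\beta^2)$ on edges $n_{k-1},\dots,n_k$. This includes the previous stop edge, because that prompt's rollout is now at $d^-$. On edge $n_k+1$, the force is at most $-\beta\nu+O(\beta^2)$.

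Every gate bound and strict sign condition used here holds on an open neighborhood, and the remaining factors are continuous. There are finitely many edges. Property 2 follows with $\gamma=\beta\nu/2$ and a small $\zeta$.

*Step 5: check the constraints.* For CPPO, use the points (3). The target has one nonzero score, $D_1\le\delta+O(\beta)$. The scores of each loop prompt are coordinatewise at most $d^-+h\mathbf e_2$, including during its return to rest. They exceed (2) by at most $\eta+h$. Taking $\eta,h,\beta$ small gives property 3. □

### A.5 Following the path

*Proof of Theorem 4.* All prompts below are product prompts, so claim 1 follows from Lemma 1. Fix a small $\beta$ and the path of Lemma 7. It suffices to show, to arbitrary accuracy, that round $k$ stays near edges $n_{k-1}+1,\dots,n_k$ and ends near $v_{n_k}$, and that later rounds stay near $v_n$. Any added prompts must have arbitrarily small total probability and scores.

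*Step 1: one parameter.* Let the logits interpolate linearly between $v_i$ at $\theta=i$, and keep them constant outside $[0,n]$. Start at $\theta=0$. On $[i-1,i)$, the update is $g_i$.

Suppose round $k$ starts within $O(\alpha)$ of $n_{k-1}$. By Lemma 7, $\theta$ increases by at least $\alpha\gamma$ per step until it reaches $n_k$. The force beyond $n_k$ is negative, or zero if $k=Q$. Thus $\theta$ remains within $O(\alpha)$ of $n_k$, which completes the induction. After round $Q$, the update is zero.

*Step 2: the log-linear instance.* Use parameters $z\in\mathbb R^n$, starting at zero, and logits

$$v(z)=v_0+\sum_iz_i(v_i-v_{i-1}).$$

We add prompts that make the coordinates move from zero to one in order. For a large $\Lambda$, put $X_i=e^{-\Lambda z_i}$ and $Y_i=e^{\Lambda(z_i-1)}$, with $Y_0=1$ and $X_{n+1}=0$. Consider

$$\sum_{i=1}^n\Big(X_i-\tfrac12X_i^2-32X_iY_{i-1}+600Y_i-300Y_i^2\Big). \tag{9}$$

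Each term has the form $\pm c\,e^{\ell(z)}$, with $c>0$ and $\ell$ affine. For each term, add a prompt of probability $\omega c$ with reward $y_1$ and first logit $\pm(\ell(z)-b)$. Choose $\omega$ so that these prompts have small total probability $\omega'\le1/2$. Scale the other three probabilities by $1-\omega'$.

Suppose all iterates so far have $X_i,Y_i\le4$. Then $e^\ell\le16$, so the added prompts have scores at most $16e^{-b}$. For a large fixed $b$, their gates equal one. Also,

$$\nabla\sigma(\ell-b)=\frac{e^{-b}\,\nabla e^\ell}{(1+e^{\ell-b})^2},$$

where the denominator lies in $[1,2]$. The update of coordinate $i$ is therefore

$$F_i=(1-\omega')g_i+\omega e^{-b}\Lambda\,(U_i+V_i), \tag{10}$$

$$U_i=X_i\big(-c_1+c_2X_i+32c_3Y_{i-1}\big),\qquad V_i=Y_i\big(600c_4-600c_5Y_i-32c_6X_{i+1}\big).$$

The factors $c_1,\dots,c_6\in[\frac12,1]$ may vary with $i$ and $z$. Direct substitution gives these bounds.

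| Condition | Bound |
|---|---|
| $X_i\ge3$ | $U_i\ge1$ |
| $Y_i\ge3$ | $V_i\le-1$ |
| $\frac18\le X_i\le\frac14$ and $Y_{i-1}\le2^{-8}$ | $U_i\le-\frac1{64}$ |
| $Y_i\le\frac14$ | $V_i\ge Y_i$ |
| $Y_{i-1}\ge\frac18$ | $U_i\ge0$ |

*Step 3: invariants.* Call coordinate $i$ *waiting* if $X_i\ge\frac18$, *finished* if $Y_i\ge2^{-8}$, and *locked* if $Y_i\ge\frac18$. We have $|U_i|=O(X_i)$, $|V_i|=O(Y_i)$ and $X_iY_i=e^{-\Lambda}$. Thus $V_i=O(e^{-\Lambda})$ for a waiting coordinate and $U_i=O(e^{-\Lambda})$ for a finished one.

Take $\Lambda$ large enough that the second term of (10) exceeds $|g_i|+1$ in magnitude whenever $|U_i+V_i|\ge2^{-9}$. Then take $\alpha$ small enough that a step changes each $\Lambda z_i$ by at most $\log(4/3)$. The first four rows of the table give, by induction over all steps of all rounds:

- (a) The bounds $X_i,Y_i\le4$ always hold.
- (b) A waiting coordinate remains waiting while its predecessor is unfinished.
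- (c) A finished coordinate has $F_i\ge1$ while $Y_i\le\frac14$. It therefore stays finished, locks within time $O(1)$, and stays locked.

Here time is the number of steps multiplied by $\alpha$.

Let $i$ be the first unfinished coordinate. By (c), it has never been finished. Repeated use of (b) shows that all later coordinates are waiting. Earlier coordinates therefore equal $1+O(1/\Lambda)$, later ones are $O(1/\Lambda)$, and $-O(1/\Lambda)\le z_i\le1$. Hence $v(z)$ is within $O(1/\Lambda)$ of edge $i$.

*Step 4: progress and stopping.* Suppose round $k$ starts within $\zeta$ of $v_{n_{k-1}}$, with first unfinished coordinate $n_{k-1}+1$. Whenever the first unfinished coordinate is $i\le n_k$, its predecessor locks within time $O(1)$. Then $U_i,V_i\ge0$ by the last two rows of the table. Lemma 7 gives $F_i\ge\gamma/2$ until $i$ finishes. All coordinates up to $n_k$ thus finish within a time $\tau_0$ independent of $\alpha$.

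If $k<Q$, coordinate $i=n_k+1$ is still waiting at that moment. On the interval $\Lambda^{-1/2}\le z_i\le2\Lambda^{-1/2}$, the second term of (10) is $O(\Lambda e^{-\sqrt\Lambda})$. Lemma 7 then gives $F_i<0$ for large $\Lambda$. A step cannot jump over this interval, so $z_i\le2\Lambda^{-1/2}$ for the rest of the round.

The round ends within $O(\Lambda^{-1/2})$ of $v_{n_k}$, which completes the induction. After round $Q$, all coordinates remain finished, so $v(z)$ stays within $O(1/\Lambda)$ of $v_n$. □

### A.6 The three-parameter example

*Proof of Theorem 6. Step 1: define the instance.* In $\mathbb R^3$, let

$$u=(1,0,-\tfrac1{16}),\qquad \phi=\tfrac1{10}(1,-1,1),\qquad \xi=(\tfrac23,\tfrac7{12},0),\qquad \psi=(1+\varrho)\xi-\phi.$$

Take three equally likely product prompts with reward $y_1$. Their first two logits are $4\langle\cdot,\theta\rangle$, with the respective pairs of vectors

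$$(\psi,\ \phi/w_2),\qquad(\mathbf e_1/200-\psi,\ 0),\qquad(0,\ u/w_2).$$

Start at $\theta=0$ and write $\theta=\delta\vartheta$. For bounded $\vartheta$, a token with vector $a$ has $p-\frac12=\delta\langle a,\vartheta\rangle+O(\delta^3)$ and $\nabla_\theta p=a+O(\delta^2)$. In particular,

$$J(\pi_\theta)-J(\mu)=\delta\vartheta_1/600+O(\delta^3). \tag{11}$$

We show that $\vartheta$ follows the polygon from the origin through the following points.

| $\vartheta$ | $\langle u,\vartheta\rangle$ | $\langle\xi,\vartheta\rangle$ | $\langle\phi,\vartheta\rangle$ | $\langle\psi,\vartheta\rangle$ |
|---|---|---|---|---|
| $P_1=(1,0,0)$ | $1$ | $2/3$ | $1/10$ | $17/30+2\varrho/3$ |
| $P_2=(3/2,0,8)$ | $1$ | $1$ | $19/20$ | $1/20+\varrho$ |
| $P_3=(-1/4,2,6)$ | $-5/8$ | $1$ | $3/8$ | $5/8+\varrho$ |

In a small open neighborhood of this polygon, and for small $\delta$, only two tests on moving tokens can fail. One is the second token's limit in the third prompt. The other is the second prefix budget in the first prompt. Up to $O(\delta^2)$, they require

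$$Z_1:=\langle u,\vartheta\rangle-1\le0,\qquad Z_2:=\langle\xi,\vartheta\rangle-1\le0.$$

The second form uses that $\langle\psi,\vartheta\rangle$ and $\langle\phi,\vartheta\rangle$ are positive near $Z_2=0$. If $\chi_1,\chi_2$ indicate failure of these tests, Lemma 1 gives

$$600F=\mathbf e_1-\bar\lambda(\chi_1u+\chi_2\phi)+O(\delta^2),\qquad \bar\lambda=100/w_2\ge100.$$

*Step 2: pass to the limit.* Assign duration $\alpha/(600\delta)$ to each step, so the total duration tends to $519/4$. The interpolated paths $\vartheta$ are uniformly Lipschitz. Every subsequence has a further subsequence along which the paths converge uniformly and $\bar\lambda\chi_i$ converges weakly to some $\lambda_i\in[0,\bar\lambda]$.

While the limit path stays in the neighborhood, it satisfies $\dot\vartheta=\mathbf e_1-\lambda_1u-\lambda_2\phi$ almost everywhere. Moreover, $\lambda_i=0$ where $Z_i<0$, and $\lambda_i=\bar\lambda$ where $Z_i>0$. We have

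$$\dot Z_1=1-\tfrac{257}{256}\lambda_1-\tfrac3{32}\lambda_2,\qquad \dot Z_2=\tfrac23(1-\lambda_1)-\tfrac1{120}\lambda_2.$$

Each derivative is negative where the corresponding $Z_i$ is positive, so $Z_1,Z_2\le0$ throughout.

*Step 3: solve the limit.* The path first moves with velocity $\mathbf e_1$ and reaches $P_1$ at time $1$.

While $Z_2<0$, we have $\dot Z_1=1$ wherever $Z_1<0$. Thus $Z_1$ stays at zero, which forces $\lambda_1=256/257$. The velocity is $(1,0,16)/257$, and the path reaches $P_2$ after a further time $257/2$.

Almost everywhere on $\{Z_2<0\}$, we have $\lambda_1\in\{0,256/257\}$ and hence $\dot Z_2>0$. So $Z_2$ stays at zero after $P_2$. This gives $\lambda_2=80(1-\lambda_1)$, and therefore $\lambda_1\le1$ and $\dot Z_1\le-1/256$. It follows that $Z_1<0$, $\lambda_1=0$ and $\lambda_2=80$. The velocity is $(-7,8,-8)$, and the path reaches $P_3$ after a further time $1/4$.

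Every limit thus equals the polygon and never leaves its neighborhood. The three durations sum to $519/4$, so the final iterate tends to $P_3$. Equation (11) gives the stated loss. The polygon satisfies the limiting constraints, so uniform convergence gives (2) up to $o(\delta)$. □
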